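# On the first-order transition of typical distinguishable Ising models with extensive entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models fitted to data often appear poised at a phase transition. Mastromatteo and Marsili proposed that this happens because distinguishable models, counted by the Jeffreys measure, accumulate near critical points. We test this proposal on the family of all pairwise Ising models on $N$ spins, with unrestricted real couplings and fields, as $N\to\infty$. For fixed $\sigma\in(0,1)$, the models with at least $\sigma$ bits of entropy per spin make up a fraction $N^{-(\sigma^2/2+o(1))N^2}$ of the measure, so almost all distinguishable models are frozen. Among the models that do have this much entropy, almost all sit at a first-order transition. Their specific heat is $N^{2-o(1)}$, and they lose all of their extensive entropy when cooled by a relative amount $o(\log N/N)$.

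---

The activity of a neural population, or of a market, is commonly described by the maximum entropy distribution that matches its means and pairwise correlations. For a state $x\in\Omega=\{0,1\}^N$ this is the Ising model

$$p_g(x)=e^{g\cdot\phi(x)-A(g)},\qquad \phi(x)=(x_ix_j)_{i\le j},\qquad g\in\mathbb R^M,\qquad M=\frac{N(N+1)}2 .$$

A fitted model is then examined at a fictitious inverse temperature, by replacing $g$ with $\beta g$. Write $H$ for Shannon entropy in nats. The entropy in bits per spin and the specific heat are

$$s(g)=\frac{H(p_g)}{N\log 2},\qquad c_V(g)=\operatorname{Var}_g(g\cdot\phi).$$

The function $s(\beta g)$ is nonincreasing in $\beta>0$. In many data sets $c_V(\beta g)$ peaks near $\beta=1$ [1].

Mastromatteo and Marsili [2] suggested that such peaks reflect the geometry of inference. Let $\chi(g)=\operatorname{Cov}_g\phi$ be the Fisher information. In the limit of many samples, the number of distinguishable models in a set $E$ is proportional [3] to

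$$V(E)=\int_E\sqrt{\det\chi(g)}\,dg .$$

Since $\chi$ is a susceptibility, they argued that the Jeffreys measure $\mathbb P=V/V(\mathbb R^M)$ should concentrate near critical points. They illustrated this with the two-parameter Curie–Weiss family.

In that same family, Carcamo and Lynn [4] recently found that fits to neural recordings approach the first-order line. Beretta et al. [5] studied the total volume of spin models, and Cubero, Marsili and Roudi [6] argued that minimum description length codes are critical in a different sense. Latent variables offer another explanation of apparent criticality [7]. None of these works determines the thermodynamics of a typical member of the full pairwise family, whose dimension grows like $N^2$. That is the question we answer.

Throughout, $L=\log N$ and $N$ is large. The letters $C,c$ denote positive constants that may change from line to line.

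**Theorem 1.** *Fix $\sigma\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for large $N$, a model drawn from $\mathbb P(\,\cdot\mid s(g)\ge\sigma)$ has the following properties with probability at least $1-N^{-cM}$:*

*(i) $\sigma\le s(\beta g)\le\sigma+\varepsilon$ for all $\beta\in[N^{-c},1]$;*

*(ii) $s(\beta g)\le\varepsilon$ for all $\beta\ge1+\varepsilon L/N$;*

*(iii) $c_V(g)\ge N^{2-\varepsilon}$.*

Thus the entropy converges to a step function of $\beta$, with the step at the model's own temperature. The exponent in (iii) is optimal, since $c_V=O(N^2)$ for every distribution on $\Omega$. Conditioning on extensive entropy excludes models that are essentially supported on $2^{o(N)}$ states. The next result gives the cost of this condition and shows that it cannot be dropped.

**Theorem 2.** *For fixed $\sigma\in[0,1)$,*

$$V\{s(g)\ge\sigma\}=N^{(1/2-\sigma^2)M}L^{O(M)},\qquad \mathbb P\{s(g)\ge\sigma\}=N^{-\sigma^2M}L^{O(M)}. \tag{1}$$

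*Moreover, uniformly in $\sigma\in[0,1]$ and $4L^4/N\le\beta\le1$,*

$$\mathbb P\{s(\beta g)\ge\sigma\}\le(\beta M)^{-\sigma^2M/2}L^{CM}. \tag{2}$$

In particular, an unconditioned model typically has $O(\sqrt{\log L/L})$ bits per spin, even after its temperature is multiplied by $N/(4L^4)$.

We first bound $V$ in terms of the lattice in which the sufficient statistics take their values. We then construct models that attain the bound. Finally, we show that nearly attaining it forces two phases to coexist.

## Distinguishable models and the lattice of sufficient statistics

The mean $\mu(g)=\nabla A(g)$ maps $\mathbb R^M$ diffeomorphically onto the interior of $K=\operatorname{conv}\phi(\Omega)$, with Jacobian $\det\chi$. The polytope $K$ is the image of the cut polytope on $N+1$ points under a linear map of determinant $\pm2^{-\binom N2}$. The cut polytope on $n$ points has volume $\exp(-\frac14n^2\log n+O(n^2))$ [8, Theorem 5.3]. Hence

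$$\operatorname{vol}K=N^{-M/2}e^{O(M)}. \tag{3}$$

Models that are nearly confined to a subspace occupy little of this volume.

**Lemma 1.** *Let $k\ge1$ be an integer and $E$ a Borel set. Suppose each $p_g$ with $g\in E$ gives mass at least $1-\eta$ to some affine subspace of $\mathbb R^N$ of codimension at least $2k$. Then $\operatorname{vol}\mu(E)\le C^M\eta^{k^2/2}\operatorname{vol}K$.*

*Proof.* Let $\Gamma_j$ be the second moment matrix of $(1,x_1,\dots,x_j)$. Passing from $\Gamma_{j-1}$ to $\Gamma_j$ adds a column $v$ of $j$ new moments and a diagonal entry at most $1$. Positive definiteness gives $v^\top\Gamma_{j-1}^{-1}v\le1$ and $\det\Gamma_j\le\det\Gamma_{j-1}\le1$. So, given $\Gamma_{j-1}$, the vector $v$ lies in an ellipsoid of volume $\omega_j\sqrt{\det\Gamma_{j-1}}$. Here $\omega_j$ is the volume of the unit ball of $\mathbb R^j$, and $\prod_{j\le N}\omega_j=N^{-M/2}e^{O(M)}$.

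The projection of the subspace onto the first $N-k$ coordinates has codimension at least $k$. In a suitable orthonormal basis, therefore, $k$ diagonal entries of $\Gamma_{N-k}$ sum to at most $\eta(N+1)$, and the others sum to at most $N+1$. Hadamard's inequality and the AM–GM inequality give $\det\Gamma_{N-k}\le C^N\eta^k$. Use this bound for the last $k$ columns, integrate over the columns in turn, and apply (3). ∎

For a sublattice $\Lambda\subset\mathbb Z^M$, let $\operatorname{covol}_g\Lambda$ be its covolume in its span, for the squared norm $v^\top\chi(g)^{-1}v$. Define

$$D_T(g)=\max_\Lambda\Big[\tfrac12\operatorname{rank}\Lambda\cdot\log T-\log\operatorname{covol}_g\Lambda\Big].$$

The zero lattice is allowed, so $D_T\ge0$. A maximizer is primitive, meaning that it contains every integer point of its span. Informally, $e^{D_T}$ counts the values that the sufficient statistic of $T$ samples is likely to take. The next lemma says that models for which this number is large are scarce.

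**Lemma 2.** *Let $0<\beta\le1$, and let $E$ be a Borel set on which $D_{\beta M}(\beta g)\ge D$. Then*

$$V(E)\le L^{CM}N^{M/2}e^{-D}\left(\frac{\operatorname{vol}\mu(E)}{\operatorname{vol}K}\right)^{1/3}. \tag{4}$$

A bound on the total volume alone also follows by comparing the expected number of real roots of a random polynomial system with its number of complex roots [9]. We need the factor $e^{-D}$, and we obtain it from a convex potential built with the random perturbation used in perturb-and-MAP sampling [10].

*Proof.* We may assume $D\ge0$. Call a set $S$ of $M+1$ states a *basis* if $\phi(S)$ is affinely independent. Let $(\xi_x)_{x\in\Omega}$ be independent standard exponential variables, and put

$$G(g)=\frac{A(\beta g)}\beta+L\log\max_{S\text{ basis}}\sum_{x\in S}\big(e^{g\cdot\phi(x)}/\xi_x\big)^{1/L}.$$

This function is strictly convex. Outside finitely many hyperplanes in $g$, the times $\tau_x=\xi_x/p_g(x)$ are distinct. The maximum is then attained by the greedy basis $S$, which takes states in order of increasing $\tau_x$ and skips dependent ones. This basis is locally constant in $g$.

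Let $q$ be the probability on $S$ proportional to $\tau_x^{-1/L}$. Then $\nabla G\in2K$ and

$$\nabla^2G=\beta\chi(\beta g)+L^{-1}\operatorname{Cov}_q\phi .$$

Since $\nabla G$ is injective,

$$\int\det\nabla^2G\,dg\le2^M\operatorname{vol}K. \tag{5}$$

Fix $g$, and let $\Lambda$, of rank $r$, attain $D_{\beta M}(\beta g)$. Choose unimodular coordinates in which $\Lambda=\mathbb Z^r\times\{0\}$. The Schur complement of the lower right block of $\beta\chi(\beta g)$ has determinant $\beta^r(\operatorname{covol}_{\beta g}\Lambda)^{-2}$.

By the Cauchy–Binet formula and integrality, the lower right block of $\operatorname{Cov}_q\phi$ has determinant at least $\prod_{x\in S'}q_x$ for some $S'\subset S$ of size $M+1-r$. The other $r$ weights have product at most $r^{-r}\le e^MM^{-r}$. Principal blocks and Schur complements are monotone in the positive semidefinite order. Therefore

$$\det\nabla^2G\ge(eL)^{-M}e^{2D_{\beta M}(\beta g)}\prod_{x\in S}q_x. \tag{6}$$

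List the greedy basis as $z_0,\dots,z_M$, with times $t_0<\dots<t_M$, and set $t_{-1}=0$. Let $w_k$ be the $p_g$-probability that $\phi$ lies outside the affine span of $\phi(z_0),\dots,\phi(z_{k-1})$. Thus $1=w_0\ge w_1\ge\cdots$. By memorylessness, the variables $w_k(t_k-t_{k-1})$ are independent standard exponentials.

With probability at least $c^M$, all of them lie in $[1,2]$. Then $1\le t_k\le2(M+1)/w_k$. Since $M^{1/L}\le C$, this gives $q_{z_k}\ge c\,w_k^{1/L}/M$.

Next, $\det\chi(g)$ equals the determinant of the second moment matrix of $(1,\phi)$. In the orthonormal basis obtained from the vectors $(1,\phi(z_k))$ by Gram–Schmidt, the $k$th diagonal entry of that matrix is at most $(M+1)w_k$. Hadamard's inequality gives $\det\chi\le(M+1)^{M+1}\prod_kw_k$. Consequently

$$\mathbb E_\xi\prod_{x\in S}q_x\ge(c/M)^M(\det\chi(g))^{1/L}.$$

Average (5) over $\xi$ and use (6) to obtain

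$$\int_E(\det\chi)^{1/L}dg\le(CLM)^Me^{-2D}\operatorname{vol}K .$$

Also $\int_E\det\chi\,dg=\operatorname{vol}\mu(E)$. With $\theta=L/(2L-2)$, Hölder's inequality gives

$$V(E)\le(\operatorname{vol}\mu(E))^{1-\theta}\big[(CLM)^Me^{-2D}\operatorname{vol}K\big]^\theta .$$

Since $\frac12\le\theta\le\frac12+\frac1L$, this and (3) yield (4). ∎

We now relate $D_T$ to entropy. For a Euclidean lattice $\mathcal L$, put $\rho(\mathcal L)=\sum_{v\in\mathcal L}e^{-\pi|v|^2}$. Quotients of lattices are realized by orthogonal projection. We use three standard consequences of Poisson summation [11, 12]:

- Translating a lattice does not increase $\rho$.
- $\rho(\mathcal L/a)\le a^{\operatorname{rank}\mathcal L}\rho(\mathcal L)$ for $a\ge1$.
- $\rho(\mathcal L)\le\rho(\mathcal L')\rho(\mathcal L/\mathcal L')$ for a primitive sublattice $\mathcal L'$.

We also use the reverse Minkowski theorem of Regev and Stephens-Davidowitz [12]: *if $\mathcal L$ has rank at most $M$ and all its sublattices have covolume at least $1$, then $\rho(\lambda\mathcal L)\le3/2$ for $\lambda=10(\log M+2)$.*

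Let $\Phi_T$ denote the sum of $\phi$ over $T$ independent samples.

**Lemma 3.** *Under $p_g$, the following hold.*

*(a) If $U$ is the span of a lattice attaining $D_T(g)$, then $H(\phi\bmod U)\le CL^2M/T+1$.*

*(b) For a positive integer $T$, $H(\Phi_T)\le D_T(g)+CM\log L$.*

*Proof.* Use the squared norm $v^\top(T\chi)^{-1}v$. Then $e^{-D_T}$ is the least covolume of a sublattice of $\mathbb Z^M$. For a random vector $Y$ in a lattice $\mathcal L$, comparison with a discrete Gaussian centred at $\mathbb EY$ gives

$$H(Y)\le\pi b^2\,\mathbb E|Y-\mathbb EY|^2+\log\rho(b\mathcal L),\qquad b>0. \tag{7}$$

For (a), maximality implies that every sublattice of $\mathbb Z^M/(U\cap\mathbb Z^M)$ has covolume at least $1$. Apply (7) to this quotient with $b=\lambda$, noting that $\mathbb E|\phi-\mu|^2=M/T$.

For (b), choose a nonzero primitive sublattice minimizing $(\text{covolume})^{1/\text{rank}}$, pass to the quotient, and repeat. This gives lattices $\mathcal L_i$ of rank $r_i$ and covolume $a_i^{r_i}$, with $a_1\le a_2\le\cdots$. The reverse Minkowski theorem applies to $\mathcal L_i/a_i$, so $\rho(\mathcal L_i)\le\frac32\max(1,\lambda/a_i)^{r_i}$.

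The pieces with $a_i<1$ together form a sublattice, whose covolume is at least $e^{-D_T}$. Hence $\rho(\mathbb Z^M)\le(3\lambda/2)^Me^{D_T}$. Apply (7) with $b=1$ and $\mathbb E|\Phi_T-T\mu|^2=M$. ∎

### The case of extensive entropy

If $\sigma N$ spins are uniformly random and the others are fixed, about $\sigma^2M$ pair counts fluctuate. To leading order, no distribution of the same entropy has a more concentrated sufficient statistic.

**Lemma 4.** *For any distribution on $\Omega$ with entropy $\sigma N$ bits, and any integer $T$ with $NL^4\le T\le M$,*

$$H(\Phi_T)\ge\tfrac12\sigma^2M\log T-CM\log L .$$

*Proof.* Put $\pi_j=\Pr(x_j=1\mid x_{<j})$ and $v_j=2\pi_j(1-\pi_j)$. For fixed $j$, let $x_j'$ be a conditionally independent copy of $x_j$ given $x_{<j}$, and put $\delta=x_j-x_j'$. For $i<j$ define

$$d_{ij}=\mathbb E\big[\delta^2\operatorname{Var}(x_i\mid\delta,x_{<i})\big].$$

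We first show that $d_{ij}\ge1/(16L^2)$ for at least $\sigma^2M-CM/L$ pairs.

For $b=0,1$, let $a_b=\mathbb E[v_j\mid x_{<i},x_i=b]$, and let $\bar a=\mathbb E[v_j\mid x_{<i}]$. Terms conditioned on null events contribute zero below. Bayes' rule gives

$$2d_{ij}=\mathbb E\Big[v_i\frac{a_0a_1}{\bar a}\Big]\ge\mathbb E[v_i\min(a_0,a_1)]\ge\mathbb E[v_iv_j]-e_{ij},$$

where $e_{ij}=\mathbb E[v_i|a_1-a_0|]$.

By Cauchy–Schwarz, $e_{ij}^2\le\frac12\mathbb E[v_i(a_1-a_0)^2]$. The right side is the second moment of the $i$th increment of the bounded martingale $\mathbb E[v_j\mid x_{\le i}]$. Thus $\sum_ie_{ij}^2\le1$, and at most $64L^4N$ pairs have $e_{ij}>1/(8L^2)$.

Let $h_i$ be the binary entropy of $\pi_i$ in bits, so that $h_i\le\min(1,\sqrt{2v_i})$. Since $\sum_i\mathbb Eh_i=\sigma N$, Jensen's inequality gives $\sum_{i<j}\mathbb E[h_ih_j]\ge(\sigma^2N^2-N)/2$. Hence at least $\sigma^2M-CM/L$ pairs have $\mathbb E[h_ih_j]\ge1/L$. Each of these has $\mathbb E[v_iv_j]\ge1/(4L^2)$. This proves the claim.

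Now take samples $x^1,\dots,x^T$ and put $Y_j=\sum_tx_j^tx_{<j}^t$. The chain rule and Jensen's inequality give

$$H(\Phi_T)\ge\sum_jH\big(Y_j\mid(x_{<j}^t)_t\big)\ge-\sum_j\log\Pr\Big(\sum_t\delta^tx_{<j}^t=0\Big),$$

where, for each $j$, the pairs $(\delta^t,x^t_{<j})$ are independent copies of $(\delta,x_{<j})$.

Fix $j$ and let $I_j=\{i<j:d_{ij}\ge1/(16L^2)\}$. Reveal all the $\delta^t$, and then the coordinates $i=1,2,\dots$ of all samples. Given the past, $\sum_t\delta^tx_i^t$ is a sum of independent signed Bernoulli variables. If its conditional variance is $\Sigma_i$, its largest atom is at most $C/\sqrt{\Sigma_i}$, by Fourier inversion.

The variable $\Sigma_i$ is itself a sum of $T$ independent variables in $[0,1]$ with mean $d_{ij}$. For $i\in I_j$, Chernoff's bound gives $\Pr(\Sigma_i<T/(32L^2))\le e^{-cT/L^2}$. Therefore

$$\Pr\Big(\sum_t\delta^tx_{<j}^t=0\Big)\le(CL^2/T)^{|I_j|/2}+Ne^{-cNL^2}\le2(CL^2/T)^{|I_j|/2}.$$

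Take logarithms and sum over $j$. ∎

Since $D_T$ is nondecreasing in $T$, Lemmas 3 and 4 imply

$$D_T(g)\ge\tfrac12s(g)^2M\log T-CM\log L\qquad(2NL^4\le T\le M). \tag{8}$$

Lemma 2 then gives, for $4L^4/N\le\beta\le1$,

$$V\{s(\beta g)\ge\sigma\}\le L^{CM}N^{M/2}(\beta M)^{-\sigma^2M/2}. \tag{9}$$

In particular, $V(\mathbb R^M)$ is finite.

## Models that attain the bound

Call $X\subset\Omega$ a *face* if it is the set of maximizers of a quadratic function, that is, if $\phi(X)$ is the vertex set of a face of $K$. The maximizers of a quadratic on a face again form a face. The distributions $p_g(\cdot\mid X)$ form an exponential family of dimension $\dim\operatorname{aff}\phi(X)$. Let $V_X$ be its Fisher volume.

**Lemma 5.** *Let $X$ be a face of codimension $r$, let $B$ be a Borel set in its family, and let $0<\eta\le1/M$. Then*

$$V\{g:p_g(\cdot\mid X)\in B,\ p_g(X)\ge1-r\eta\}\ge\eta^{r/2}V_X(B).$$

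*Proof.* By iterating along a maximal chain of faces, it suffices to pass from $X$ to a face $Y$ of which it is a facet. Parametrize the family on $Y$ by weights $e^{\vartheta\cdot\psi+th}$. Here $\psi$ is a minimal statistic on $X$, and $h\ge0$ vanishes exactly on $X$. The conditional law on $X$ depends only on $\vartheta$.

For fixed $\vartheta$, the mass $w$ of $Y\setminus X$ increases from $0$ to $1$ with $t$, and

$$\partial_tw=(1-w)\mathbb Eh\le\sqrt{w\,\mathbb Eh^2}.$$

In the Cauchy–Binet expansion of $\det\chi_Y$, keep only the terms with exactly one state outside $X$. This gives $\det\chi_Y\ge(1-w)^M\det\chi_X\,\mathbb Eh^2$. Hence

$$\int_{w\le\eta}\sqrt{\det\chi_Y}\,dt\ge(1-\eta)^{M/2}\sqrt{\det\chi_X}\int_0^\eta\frac{dw}{\sqrt w}\ge\sqrt{\eta\det\chi_X}.$$

Integrate over $\vartheta$. ∎

We need many faces, each made of a subcube and some further states. The subcube will carry the entropy, and the further states will carry the remaining parameters.

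**Lemma 6.** *Fix $\sigma\in[0,1)$. For large $N$ there is a subcube $Q\subset\Omega$ of dimension $n$, with $\sigma N+3N/L\le n\le\sigma N+4N/L$, and there are at least $N^{\frac32(1-\sigma^2)M}L^{-CM}$ sets $\Delta\subset\Omega\setminus Q$, such that:*

- *$Q\cup\Delta$ is a face;*
- *$|\Delta|=(1-\sigma^2)M+O(M/L)$;*
- *the vectors $(1,\phi(x))$, $x\in\Delta$, are linearly independent modulo the span of those with $x\in Q$.*

The proof combines three known devices. Logic gates are imposed by quadratic penalties [13]. Permutations are encoded by the lifted staircase triangulation of a cube, as in Castillo and Ferroni [14]. Large integers are encoded by triangular systems of $0/1$ vectors, as in coin weighing and the construction of threshold gates with large weights [15].

*Proof.* **Blocks.** Let $C_1\ge1$ be an absolute constant, fixed below. Put $d=\lceil L^4\rceil$ and $R=\lceil L\rceil$. Put $m=d2^\ell$, with $\ell$ maximal subject to $m\le N/L^{C_1}$.

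Reserve $\lceil C_1N/L\rceil$ spins for a circuit. Divide as many of the others as possible into blocks of size $m$, and write $y_a\in\{0,1\}^m$ for the state of block $a$. Call the first $\lceil(\sigma+3/L)N/m\rceil$ blocks *hot*, and let $n$ be the number of their spins. Call a pair of blocks $a<b$ *active* if they are not both hot and $a\not\equiv b\pmod R$. The number $P$ of active pairs satisfies

$$Pm^2=(1-\sigma^2)M+O(M/L). \tag{10}$$

**Patterns.** View $\mathbb R^m$ as $d$ parts, numbered $0,\dots,d-1$, each indexed by $z\in\{0,1\}^\ell$. For $\alpha\subset\{1,\dots,\ell\}$, let $\psi_{\alpha,j}$ equal $2^{-|\alpha|}(-1)^{\sum_{i\in\alpha}z_i}$ on part $j$ and zero elsewhere. These vectors form a basis. Let $B_\alpha$ be the span of all $\psi_{\alpha',j}$ with $\alpha'\subsetneq\alpha$.

From now on $|\alpha|\ge2$, and we put $q_\alpha=2^{|\alpha|-1}$. For an integer $k$ with $|k|\le q_\alpha$, define a $0/1$ vector $f_{\alpha,j}(k)$ supported on part $j$. It indicates that the restriction of $z$ to $\alpha$ is among the first $|k|$ strings of even parity if $k\ge0$, or of odd parity if $k<0$, in lexicographic order. Its Fourier expansion gives

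$$f_{\alpha,j}(k)\equiv k\psi_{\alpha,j}\pmod{B_\alpha}.$$

For $1\le j<d$, and for $0\le Y<q_\alpha^d$ with base-$q_\alpha$ digits $Y_0,\dots,Y_{d-1}$, define the $0/1$ vectors

$$u_{\alpha,j}=f_{\alpha,j}(1)+f_{\alpha,j-1}(-q_\alpha),\qquad u_\alpha(Y)=\sum_{j=0}^{d-1}f_{\alpha,j}(Y_j).$$

Let $B_\alpha'=B_\alpha+\operatorname{span}_ju_{\alpha,j}$. Modulo $B_\alpha'$ we have $\psi_{\alpha,j}\equiv q_\alpha^j\psi_{\alpha,0}$, so

$$u_\alpha(Y)\equiv Y\psi_{\alpha,0}\pmod{B_\alpha'}. \tag{11}$$

Replacing each $\psi_{\alpha,j}$ with $j\ge1$ by $u_{\alpha,j}$ is a triangular change of basis.

**Records.** There is one *hot record*. Every other record specifies an active pair $(a,b)$ and two patterns $u,t\in\{0,1\}^m$, in one of two ways:

- A *sorting record* $(a,b,\alpha,j;t)$ has $u=u_{\alpha,j}$ and arbitrary $t$.
- A *counting record* $(a,b,\alpha,i;Y)$ has $u=u_\alpha(Y)$ and $t=e_i$, the $i$th unit vector.

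The type of a record, together with the data before the semicolon, is its *branch*. Mixed-radix notation numbers the branches by integers below $2N^2/d$.

**The circuit.** Fix a binary encoding of records that lists their fields. Take a circuit of AND and NOT gates that checks whether its input encodes a record and computes:

- a flag for the hot record;
- one selector bit for each block, equal to $1$ exactly for $a$ and $b$;
- $R$ registers of $m$ bits, with $u$ in register $a\bmod R$, $t$ in register $b\bmod R$, and zeros elsewhere;
- the two digits of the branch number in base $\lceil2N/\sqrt d\rceil$, and also $\alpha$, each written as a unit vector;
- the binary digits of $\binom{|t|+1}2$ for a sorting record, where $|t|=\sum_it_i$, and, separately, those of $Y^2$ for a counting record.

Outputs that do not apply to a record are zero.

The branch digits cost $O(NL/\sqrt d)=O(N/L)$ gates. Each register bit costs $L^{O(1)}$ gates, and the remaining operations cost $mL^{O(1)}$ gates in total. So there are at most $C_0N/L+mL^{C_0}$ inputs and gates, with $C_0$ independent of $C_1$ for large $N$. Take $C_1=C_0+1$, and assign a reserved spin to each input and gate.

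For bits $e,r,y$, the quadratic $er+y(3-2e-2r)$ is nonnegative and vanishes exactly when $y=er$. A NOT gate is imposed by $(e+y-1)^2$. We therefore obtain a face by requiring correct gates, a valid input, and zero values for all unused spins.

On this face, for each block spin $y$, add the penalty

$$er+y(3-2e-2r-3f).$$

Here $e$ is the selector of the spin's block, and $r$ is the corresponding bit of the register indexed by the block number modulo $R$. The bit $f$ is the hot flag if the block is hot, and $0$ otherwise. When $f=1$ we have $e=r=0$, so the penalty vanishes for both values of $y$.

The common zeros of these penalties form a face $X_*$. The hot record contributes a subcube $Q$, on which the hot spins are free. Every other record contributes one state, with $y_a=u$, $y_b=t$, and all other blocks zero.

**Selecting a face.** On $X_*$, consider a score that is zero on $Q$ and equals

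$$u^\top W^{ab}t+\binom{|t|+1}2+\kappa_{\rm branch}\qquad\text{or}\qquad u^\top W^{ab}t-J_\alpha Y^2+\kappa_{\rm branch}$$

on sorting and counting records respectively. For any real matrices $W^{ab}$ and constants $J_\alpha,\kappa_{\rm branch}$, this score is quadratic in the spins. Indeed, its first term is $\sum_{\rm active}y_a^\top W^{ab}y_b$, and its other terms are combinations of products of at most two circuit outputs.

Choose a permutation $\pi$ of $\{1,\dots,m\}$ for every sorting branch. Choose an integer $k\in[0,q_\alpha^d-2]$ for every counting branch. We specify each column $w_i$ of $W^{ab}$ by its inner products with the basis constructed above. Make it orthogonal to the basis vectors indexed by sets of size at most one, and set $w_i\cdot u_{\alpha,j}=-\pi(i)$.

The maximizers in a sorting branch are then exactly the $m+1$ indicators of the sets $\pi^{-1}\{1,\dots,h\}$, for $0\le h\le m$.

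Choose the remaining values $w_i\cdot\psi_{\alpha,0}$ in order of increasing $|\alpha|$. By (11),

$$w_i\cdot u_\alpha(Y)=Y\,w_i\cdot\psi_{\alpha,0}+\zeta(Y),$$

where the function $\zeta$ is already determined. Take $J_\alpha$ so large that $\zeta(Y)-J_\alpha Y^2$ is a strictly concave sequence for all $a,b,i$. We can then choose $w_i\cdot\psi_{\alpha,0}$ so that the maximizers in the counting branch are exactly $Y=k$ and $Y=k+1$.

Finally, choose the constants $\kappa_{\rm branch}$ to make every branch maximum zero. The maximizers form a face $Q\cup\Delta$, and $\Delta$ determines all the chosen permutations and integers.

**Independence.** Suppose a linear combination of the vectors $(1,\phi(x))$, $x\in\Delta$, lies in the span of those from $Q$. The branch indicators are coordinates of $\phi$ that vanish on $Q$. So the coefficients sum to zero in each branch, and the combination can be written in terms of differences of consecutive maximizers within branches.

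For an active pair, the coordinates $y_a\otimes y_b$ vanish on $Q$ and on the branches of other pairs. In these coordinates the differences are

$$u_{\alpha,j}\otimes e_i\qquad\text{and}\qquad\big(u_\alpha(k+1)-u_\alpha(k)\big)\otimes e_i .$$

For each $i$, the left factors are independent, by (11) and triangularity. All coefficients therefore vanish.

**Counting.** There are $\nu=2^\ell-\ell-1$ sets $\alpha$. Each active pair contributes $(d-1)\nu(m+1)+2\nu m=m^2(1+O(1/d))$ states. It allows

$$(m!)^{(d-1)\nu}\prod_\alpha(q_\alpha^d-1)^m$$

choices. The first factor has logarithm $m^2(L-O(\log L))$.

We have $q_\alpha^d-1\ge2^{d(|\alpha|-2)}$, and the mean size of a subset of $\{1,\dots,\ell\}$ is $\ell/2$. So the second factor has logarithm at least $m^2(\ell/2-2)\log2=m^2(L/2-O(\log L))$. Now apply (10). ∎

*Proof of Theorem 2.* Fix $\Delta$ from Lemma 6, and put $M_n=n(n+1)/2$. By the independence property, a member of the family on $Q\cup\Delta$ consists of arbitrary positive masses $q_x$ on $\Delta$, a remaining mass $q_Q>0$, and an arbitrary pairwise model $p'$ on $Q$. Its Fisher metric is

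$$\sum_{x\in\Delta}\frac{dq_x^2}{q_x}+\frac{dq_Q^2}{q_Q}+q_Q\cdot(\text{Fisher metric of }p').$$

Restrict each $q_x$ to $[1/(2LM),1/(LM)]$, so that $q_Q\ge1-1/L$. Let $K_n$ be the moment polytope on $n$ spins, and let $\mu_0$ be the mean of the uniform law. Restrict the mean of $p'$ to $(1-1/L)\mu_0+L^{-1}\operatorname{int}K_n$. By concavity of entropy and the maximum entropy property, $p'$ has at least $(1-1/L)n$ bits.

Fisher determinants are at most $1$, so these laws $p'$ have Fisher volume at least $L^{-M_n}\operatorname{vol}K_n$. By (3), the resulting set of distributions on $Q\cup\Delta$ has volume at least

$$\Big(\frac c{\sqrt{LM}}\Big)^{|\Delta|}c^ML^{-M_n}\operatorname{vol}K_n\ge N^{-(1-\sigma^2)M-\sigma^2M/2}L^{-CM}.$$

The face has codimension $M-|\Delta|-M_n=O(M/L)$. Apply Lemma 5 with $\eta=M^{-4}$, which loses only a factor $C^M$. Every model obtained has at least $(1-M^{-3})(1-1/L)^2n\ge\sigma N$ bits of entropy.

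Different sets $\Delta$ give disjoint sets of models, because $\Delta=\{x\notin Q:p_g(x)>M^{-2}\}$. Summing over $\Delta$ gives

$$V\{s(g)\ge\sigma\}\ge N^{(1/2-\sigma^2)M}L^{-CM}.$$

Together with (9), this proves the first formula in (1). The case $\sigma=0$ gives the normalization. The second formula in (1), and (2), follow. ∎

## Application to the fictitious temperature

The models just constructed have two coexisting phases. We now show that, among models with extensive entropy, those without a frozen phase have negligible volume. The main step is a rigidity statement for the exponent $\sigma^2$. Its final count is in the spirit of the Sauer–Shelah lemma [16].

For a subspace $U\subset\mathbb R^M$, call the fibres of $x\mapsto\phi(x)\bmod U$ *classes*.

**Lemma 7.** *Fix $\sigma\in(0,1)$ and $a>0$. There is $c_0>0$ with the following property for large $N$. Suppose $\dim U\le(\sigma^2+c_0)M$ and some class has at least $2^{(\sigma-c_0)N}$ states. Then there is an affine subspace $F\subset\mathbb R^N$ of codimension at least $c_0N$ such that every class has at most $2^{aN}$ states outside $F$.*

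*Proof.* Choose $0<\kappa\le\min(\sigma,(1-\sigma)/2)$ so small that $\sum_{i\le2\kappa N}\binom Ni\le2^{aN}$. Put

$$k=\lfloor\kappa N\rfloor,\qquad\gamma=\kappa^2/10,\qquad c_0=\gamma(1-\sigma)/10.$$

For $X\subset\Omega$, let $r_1(X)$ and $r_2(X)$ be the dimensions of the spaces of affine and quadratic functions on $X$. Then $r_1(X)\ge\log_2|X|$. If $X$ lies in a class, then $r_2(X)\le\dim U+1$.

*Step 1: a large part of the large class lies in a subspace.* Suppose a coordinate splits $X$ into parts $Y$ and $X\setminus Y$. Multiplying affine functions by the indicator of $Y$, which is affine on $X$, shows that

$$r_2(X)\ge r_1(Y)+r_2(X\setminus Y).$$

If $|X|\ge2$, some coordinate has a minority part of size at least $|X|/(2N)$, since all states but at most one differ from the coordinatewise majority. Suppose $|X|\ge2N\,2^n$ with $n\ge0$. Removing such minority parts in turn gives sets $Y_j$ with $|Y_j|\ge2^{n-j}$ and

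$$r_2(X)\ge\sum_{0\le j\le n}r_1(Y_j)\ge\sum_{0\le j\le n}(n-j)\ge n^2/2. \tag{12}$$

Apply this to the large class with $n=(\sigma-2c_0)N$. If $r_1(Y_j)>N-k$ for all $j\le\gamma N$, then (12) improves to

$$r_2(X)\ge\frac{n^2}2+\gamma N(N-k-n)\ge(\sigma^2+6c_0)\frac{N^2}2 .$$

This contradicts the bound on $\dim U$. So some $Y=Y_j$ with $j\le\gamma N$ has $r_1(Y)\le N-k$. Applying (12) to $Y$, with $n=(\sigma-2\gamma)N$, gives $r_2(Y)\ge(\sigma^2-4\gamma)N^2/2$.

*Step 2: little of $U$ remains.* Choose a surjective affine map $f:\mathbb R^N\to\mathbb R^k$ that vanishes on $Y$. There is a linear map $\Pi$ with

$$\Pi\phi(x)=(x_1f(x),\dots,x_Nf(x))\in(\mathbb R^k)^N .$$

It annihilates the differences of $\phi$ on $Y$, which span a subspace of $U$ of dimension $r_2(Y)-1$. Hence $W=\Pi U$ has dimension at most $3\gamma N^2\le k^2/2$.

Put $W_j=\{w_j:w\in W,\ w_1=\dots=w_{j-1}=0\}$. Then $\sum_j\dim W_j=\dim W$. Let $Z\subset\mathbb R^k$ be spanned by the vectors that belong to $W_j$ for at least $k$ indices $j$. Choosing a basis of $Z$ among these vectors shows that $k\dim Z\le\sum_j\dim W_j$. Thus $F=f^{-1}(Z)$ has codimension at least $k/2\ge c_0N$.

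*Step 3: counting states outside $F$.* Fix a class $X$. For a binary string $z$, let $A_z$ be the span of the vectors $(1,f(x))$ over the states $x\in X$ with prefix $z$. Call $z$ *balanced* if $A_{z0}=A_{z1}=A_z\ne0$.

Suppose $x\in X$ has a balanced prefix $z$ of length $j-1$. Then $(1,f(x))=\sum_yb_y(1,f(y))$ for some states $y\in X$ that have prefix $z$ and satisfy $y_j\ne x_j$. Since $\sum_yb_y=1$, the vector $\phi(x)-\sum_yb_y\phi(y)$ lies in $U$. Its image under $\Pi$ vanishes in the first $j-1$ components and equals $\pm f(x)$ in the $j$th. So $f(x)\in W_j$. It follows that a state outside $F$ has fewer than $k$ balanced prefixes.

At each prefix $z$ with $A_z\ne0$, mark one of its two children. If $z$ is not balanced, mark a child whose space is strictly smaller than $A_z$. A state of $X$ is determined by the set of steps at which it takes the marked child. Along its path the dimension can drop at most $k$ times. A state outside $F$ therefore takes at most $2k$ marked steps. There are at most $\sum_{i\le2k}\binom Ni\le2^{aN}$ such states. ∎

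**Proposition 8.** *Fix $\sigma\in(0,1)$, $a>0$ and $0<\delta<1/3$. Let $E$ be the set of $g$ with $s(g)\ge\sigma$ for which the states of probability at least $2^{-aN}$ have total mass at most $N^{-\delta}$. Then $V(E)\le N^{(1/2-\sigma^2-c)M}$ for some $c>0$ and all large $N$.*

*Proof.* Take $c_0$ from Lemma 7, with $a/3$ in place of $a$. Put $T_0=N^{3/2}$. Let $E_1$ consist of those $g\in E$ for which some lattice attaining $D_{T_0}(g)$ has rank above $(\sigma^2+c_0)M$. Using the same lattice at $T=M$, and applying (8) at $T_0$, gives

$$D_M(g)\ge\tfrac12\sigma^2M\log M+\tfrac12c_0M\log(M/T_0)-CM\log L .$$

Lemma 2 gives the required bound on $V(E_1)$.

For $g\in E\setminus E_1$, let $U$ be the span of a lattice attaining $D_{T_0}(g)$. By Lemma 3(a), the class of a random state has entropy at most $CL^2\sqrt N$. The state itself has at least $\sigma N$ bits, so some class has at least $2^{(\sigma-c_0)N}$ states. Lemma 7 supplies a subspace $F$.

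The mass outside $F$ is covered by three contributions.

- States of probability at least $2^{-aN}$ contribute at most $N^{-\delta}$, by assumption.
- Classes of mass below $2^{-aN/3}$ contribute at most $N^{-1/3}$. This is Markov's inequality, applied to minus the logarithm of the class mass.
- There are at most $2^{aN/3}$ other classes, each with at most $2^{aN/3}$ states outside $F$. Those of these states that have probability below $2^{-aN}$ contribute at most $2^{-aN/3}$.

Thus $p_g(F)\ge1-3N^{-\delta}$. Lemma 1 gives $\operatorname{vol}\mu(E\setminus E_1)\le N^{-cM}\operatorname{vol}K$. Insert this, together with (8) at $T=M$, into Lemma 2. ∎

*Proof of Theorem 1.* We may assume $\varepsilon<\min(\sigma,1-\sigma)$. Choose $c_1\in(0,1/2)$ with $(1-c_1/2)(\sigma+\varepsilon)^2>\sigma^2$. By (1) and (2), the conditional probability that $s(N^{-c_1}g)\ge\sigma+\varepsilon$ is at most $N^{-cM}$. Monotonicity in $\beta$ gives (i).

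Put $a=\varepsilon/3$ and $\delta=\varepsilon^2/6$. By (1) and Proposition 8, outside an event of conditional probability at most $N^{-cM}$,

$$p_g\{x:p_g(x)\ge2^{-aN}\}>N^{-\delta}. \tag{13}$$

The variable $-\log p_g(x)$ has variance $c_V(g)$ and mean at least $\sigma N\log2$. So (13) gives

$$c_V(g)\ge N^{-\delta}\big((\sigma-a)N\log2\big)^2\ge N^{2-\varepsilon},$$

which is (iii).

Finally, put $b=\varepsilon L/N$. By (13), $\sum_xp_g(x)^{1+b}\ge N^{-\delta}2^{-aNb}$. The states with $p_g(x)<2^{-2aN}$ contribute at most $2^{-2aNb}$ to this sum. Their mass under $p_{(1+b)g}$ is therefore at most $N^{\delta-a\varepsilon\log2}=o(1)$. There are at most $2^{2aN}$ other states. Hence $s((1+b)g)\le2a+o(1)\le\varepsilon$, and monotonicity gives (ii). ∎

## Discussion

For pairwise models, the proposal of Ref. [2] has a two-part answer. The unconditioned Jeffreys measure selects frozen models, whose entropy density vanishes at every fixed fictitious temperature. Once a fixed entropy density $\sigma\in(0,1)$ is required, the same measure selects models at a phase transition, and it places that transition at $\beta=1$ without further tuning.

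The transition is of first order. By Theorem 1(iii), models with $c_V\le N^{2-\varepsilon}$ are negligible under the conditioned measure, and this includes the usual continuous critical points. The conclusion agrees in character with the first-order behaviour found for Curie–Weiss fits [4].

The mechanism also differs from the one originally suggested, because the selected models have a small Fisher determinant. Indeed, $V(E)=\int_{\mu(E)}(\det\chi)^{-1/2}d\mu$. By (1) and (3), a typical conditioned model therefore satisfies

$$(\det\chi)^{1/M}\le N^{-2(1-\sigma^2)+o(1)},$$

whereas this quantity is of order one for independent unbiased spins. Coexistence is favoured because a frozen phase can be arranged in a very large number of distinguishable ways, and it needs only a small share of the probability to reveal them. The rest of the probability is then free to supply the required entropy.

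These results concern the many-sample count of distinguishable models with unrestricted couplings, and the models in our lower bound use very large couplings. The relative error in our exponents is $O(\log\log N/\log N)$, so the theorems make no quantitative prediction at experimental sizes. It remains open whether Theorem 1 persists when the couplings are bounded or the number of samples is limited.
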